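# Training Neural Networks under Soft-Errors with the Fewest Possible Redundant Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many nodes are needed to train a neural network when every node stores a $1/P$ fraction of each weight matrix and any $t$ nodes may be erroneous. The CodeNet strategy of Dutta, Bai, Low and Grover uses $P+4t\sqrt P$ nodes, and Generalized PolyDot codes use $P+2t+\sqrt P-1$. We show that the optimum under worst-case errors is exactly $P+2t$. Our strategy is explicit, decodes in polynomial time, keeps the weights encoded across updates, and asks no node for more than $4/3$ of the uncoded matrix arithmetic. When errors are random, or merely independent of a random key, the optimum is exactly $P+t$, and it is attained with less communication than CodeNet. The worst-case strategy communicates more than CodeNet. For fixed $t$, we prove that this increase is unavoidable among deterministic bilinear strategies.

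## I. Introduction

Von Neumann [2] asked how much redundancy it takes to compute reliably with unreliable parts. Model-parallel training of Deep Neural Networks (DNNs) is a demanding instance of his question. A weight matrix, too large for any one node, is multiplied from the right, multiplied from the left, and then modified, in every iteration. One stored encoding has to protect all three operations against soft-errors, which corrupt a node without announcing themselves.

Dutta, Bai, Low and Grover [1] gave such an encoding. Their strategy, CodeNet, places the matrix on an $m\times n$ grid of $P$ nodes and adds $2t(m+n)$ nodes to correct $t$ errors. They set the goal of using as few additional nodes as possible. In this paper we find the minimum, under both of their error models.

**Summary of Results:** Theorem 1 gives two strategies, *DiagNet* and *TagNet*, whose redundancy does not depend on $P$. Theorem 2 shows that both node counts are optimal. Theorem 3 bounds their costs, and Theorem 4 is a lower bound on communication. The table lists the number of redundant nodes for $m=n=\sqrt P$.

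| Strategy | Worst-case errors | Random errors |
|---|---|---|
| CodeNet [1] | $4t\sqrt P$ | $4t\sqrt P$ |
| Generalized PolyDot [3] | $2t+\sqrt P-1$ | $t+\sqrt P$ |
| This paper (optimal) | $2t$ | $t$ |

### A. Related Works

Row and column checksums for matrix computations go back to Huang and Abraham [5]. The best node counts we know for the present problem come from Generalized PolyDot codes [3], which match the recovery threshold of entangled polynomial codes [4]. For matrix-vector products, their worst-case error tolerance is optimal among linear codes in which each node returns one product of coded blocks [4, Theorem 5]. We get below this bound by using smaller blocks and a short exchange after an error is detected. Data, Song and Diggavi [6] protect products from both sides by storing two encodings, which doubles the storage.

Freivalds' test [7] is used in [8], [9] to turn errors into erasures when fixed matrices are multiplied. Adding it to Generalized PolyDot codes would still leave $t+\sqrt P-1$ redundant nodes. TagNet combines this test with the update-preserving polynomial encoding of [3] and a second round of products. It is the simpler of our two strategies.

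The idea of detecting errors first and locating them interactively comes from gradient coding [10]–[12]. There, a trusted server can have a disputed value recomputed from the original data. Here the current weights exist only at the unreliable nodes.

Diagonal storage is classical [13], as are array codes with checks in two directions [14]. The Fourier components of our array code are complex codes of skew Reed–Solomon type. Lemma 3 is a special case of the theory in [15], [16], and the decoder of Lemma 1 follows the Peterson–Gorenstein–Zierler pattern, as does [17]. We prove both directly.

### B. Key Novelties

An MDS code on the grid blocks would reach $P+2t$ nodes if every node multiplied its block by *every* piece of the input. That costs $\sqrt P$ times the uncoded work. DiagNet avoids this through three ideas.

(i) **Sharing redundancy between the two passes.** We use $t$ checks per block column and $t$ per block row. Either family alone guarantees only the detection of $t$ errors. We choose them so that together they correct $t$ errors in the stored weights.

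(ii) **Auditing a single number.** When a check fails, the two families are used jointly to find the true value of one coordinate of the outputs. This exposes an erroneous node without repeating the product.

(iii) **Low-rank coded updates.** Each redundant block depends on just one block row and one block column. A training step therefore changes it by a matrix of rank at most two.

## II. Background and Problem Formulation

### A. Primary Operations of DNN Training

Layers are coded separately, so we fix one, with weight matrix $W\in\mathbb R^{M\times N}$. Given its input $x$ and backpropagated error $\delta$, an iteration performs three matrix operations.

- **[Step O1]** Feedforward: compute $Wx$.
- **[Step O2]** Backpropagation: compute $W^T\delta$.
- **[Step O3]** Update: $W\leftarrow W+\eta\,\delta x^T$.

An operation is *heavy* if it reads or writes stored matrix blocks. All other operations act on vectors and are called *light*. These include activations, encoding of vectors and decoding of outputs.

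### B. Assumptions

As in [1], arithmetic is exact over the reals, and the initial encoding and the disk checkpoints are error-free. Each node stores $MN/P$ matrix entries, with auxiliary storage $o(MN/P)$ as $M,N\to\infty$. An error in a heavy operation may corrupt its result and all blocks stored at that node. We use the two error models of [1].

**Error Model 1 (Worst-case).** Only heavy operations suffer errors, and the corrupted values are arbitrary. We call the errors *oblivious* if they do not depend on the strategy's random keys, except through the outcomes of past tests. Oblivious errors may depend on all weights and data.

**Error Model 2 (Probabilistic).** Any operation may suffer an error, and an iteration may contain any finite number of errors. Corrupted values receive fresh additive noise with independent, continuously distributed entries. Errors are independent of the keys. Verification steps, which compare a number of scalars that does not grow with $M,N$, are error-free.

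A node is *erroneous* at step O1 or O2 if its stored blocks are wrong or one of its heavy operations in that step suffers an error. This includes operations requested by the decoder.

**Remark:** In [1], with $t_1,t_2,t_3$ errors in the three steps, the numbers of erroneous nodes at O1 and O2 are taken to be at most $t_1+t_3$ and $t_2+t_3$. Setting $t=\max\{t_1,t_2\}+t_3$ covers both. Note that a corruption which has not yet affected any output keeps counting towards $t$ until it is repaired.

### C. Goal

A strategy *corrects $t$ errors* if it obtains the exact results of O1 and O2, without using the checkpoint, whenever at most $t$ nodes are erroneous. It *detects all errors* if it never accepts a wrong result, however many nodes are erroneous. We seek the smallest total number $\hat P$ of nodes.

## III. Main Results

### A. Error-tolerance with Minimum Resource Overhead

**Theorem 1 (Error Tolerance).** *Let $P,t\ge1$ be integers.*

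*(i) DiagNet uses $\hat P=P+2t$ nodes. Under Error Model 1 it corrects $t$ errors with certainty. Under Error Model 2, with probability 1, it corrects $t$ errors and detects all errors.*

*(ii) TagNet uses $\hat P=P+t$ nodes. Under Error Model 2, and under Error Model 1 with oblivious errors, with probability 1, it corrects $t$ errors and detects all errors.*

Part (i) provides the guarantees of [1, Theorem 1] with $2t$ redundant nodes in place of $2t(m+n)$. For the $5\times4$ grid and $t=1$ used in the experiments of [1], the total falls from 38 nodes to 22, or to 21 with TagNet. The proof is in Appendix A.

**Theorem 2 (Optimality).** *Consider a strategy whose initial storage is, for each value of its random seed, a continuously differentiable function of $W$. Suppose its auxiliary storage totals fewer than $MN/P$ numbers. Computation, communication and interaction are unrestricted.*

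*(i) If it corrects $t$ errors with certainty under Error Model 1, then $\hat P\ge P+2t$.*

*(ii) If it corrects $t$ errors with probability 1 under Error Model 2, then $\hat P\ge P+t$.*

Both of our strategies satisfy these hypotheses for large $M,N$. Some regularity is needed, since otherwise one real number could store the whole matrix. Appendix B proves the theorem by Singleton's argument [19].

### B. Computational and Communication Overheads

We use the cost model of [1], [18]. A Reduce or Broadcast of $r$ numbers costs at most $\alpha\log\hat P+\beta r$, and an All-Reduce at most $\alpha\log\hat P+2\beta r$. An uncoded node performs $6MN/P$ arithmetic operations on its blocks per iteration.

**Theorem 3.** *The following bounds hold per node and per layer.*

*(i) In an error-free iteration of DiagNet, heavy arithmetic is at most $6MN/P$ at the $P$ base nodes and $8MN/P$ at the redundant nodes. Light arithmetic is $O((t+\log P)(M+N))$. Communication costs at most $2\alpha\log\hat P+2\beta(t+1)(M+N)$.*

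*(ii) DiagNet corrects a product using at most $t$ audits. In each audit a node sends $P+1$ numbers and performs $O(t^2(M+N)+\hat P^4)$ operations.*

*(iii) In an error-free iteration of TagNet with $m=n=\sqrt P\ge t$, heavy arithmetic is at most $6MN/P$ and light arithmetic is $O((M+N)/\sqrt P)$. Communication costs at most $3\beta(M+N)/\sqrt P+O(\alpha\log\hat P+\beta)$.*

The coefficient 3 in (iii) compares with $6t+3$ in the bound for CodeNet and with 2 for replication [1, Theorem 3].

### C. The Communication Price of Certainty

DiagNet gives each node all of $x$, while CodeNet gives it $N/\sqrt P$ entries. To explain the gap, call a strategy *bilinear with input size $C$* if step O1 has the following form.

- Node $p$ stores a linear function $E_p(W)\in\mathbb R^{MN/P}$ and receives $A_px$, where $\operatorname{rank}A_p\le C$.
- It returns a bilinear function of $E_p(W)$ and $A_px$.
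- There are fixed linear maps $H,D$. Error-free responses $y$ satisfy $Hy=0$, and any responses $\tilde y$ with $H\tilde y=0$ are accepted with result $D\tilde y$.

Nothing is assumed about what happens when $H\tilde y\ne0$. The class includes CodeNet, Generalized PolyDot codes, and DiagNet as used under Error Model 1.

**Theorem 4.** *Suppose a bilinear strategy with input size $C\ge1$ never accepts a wrong result when at most $t$ nodes are erroneous. Then $\nu=\hat P-t+1$ satisfies*
$$2C\,\nu(\nu-P)\ge PN .$$
*In particular, $\hat P=P+2t$ with $t<P$ forces $C\ge N/(4t+4)$, and $C=N/\sqrt P$ forces $\hat P\ge P+t-1+\sqrt P/4$.*

Theorems 3 and 4 are proved in Appendix C.

## IV. The Proposed Strategies

We first let an error-free virtual node perform all light operations, and remove it in Section IV-D. Block counts are assumed to divide $M$ and $N$. Otherwise we pad with zeros, which adds $O(M+N+P)$ entries per node.

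### A. Notations and Layout of Nodes for DiagNet

Split $W$ into $P\times P$ equal blocks $W_{i,j}$, and split $x$ and $\delta$ into $P$ pieces each. Block indices lie in $\mathbb Z_P$. Number the nodes $p=0,\dots,P+2t-1$ and set
$$\lambda_p=p+1,\qquad d_p=\begin{cases}p,&p<P,\\0,&p\ge P.\end{cases}$$

Node $p$ stores $P$ blocks $B_p(i)$, $i\in\mathbb Z_P$, which is $MN/P$ entries in all. We regard $B_p(i)$ as lying in block row $i$ and block column $i+d_p$. Thus every node has exactly one block in each row and each column.

Our code consists of the arrays $(c_p(i))$, with scalar or matrix entries, that satisfy the following checks for $0\le k<t$:
$$\sum_p\lambda_p^{2k}\,c_p(i)=0\quad\text{for every row } i,\tag{1}$$
$$\sum_p\lambda_p^{2k+1}\,c_p(j-d_p)=0\quad\text{for every column } j.\tag{2}$$

### B. Description of DiagNet (Using a Virtual Node)

**1) Pre-processing.** Base node $p<P$ stores a cyclic diagonal, $B_p(i)=W_{i,i+p}$. For fixed $i$, the checks of row $i$ and column $i$ involve only the redundant blocks $B_q(i)$, $q\ge P$. Their coefficient matrix is the invertible Vandermonde matrix $[\lambda_q^h]_{0\le h<2t,\,q\ge P}$. So there is a unique completion to a codeword, and it has the form
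$$B_q(i)=\sum_{p<P}\big(a_{qp}W_{i,i+p}+b_{qp}W_{i-p,i}\big),\tag{3}$$
with real coefficients that do not depend on $i$.

For example, when $P=3$ and $t=1$, the blocks of nodes 3 and 4 solve
$$\begin{aligned}W_{i,i}+W_{i,i+1}+W_{i,i+2}+B_3(i)+B_4(i)&=0,\\ W_{i,i}+2W_{i-1,i}+3W_{i-2,i}+4B_3(i)+5B_4(i)&=0.\end{aligned}$$

**2) Feedforward stage.** Put $\phi_p=(\lambda_p,\lambda_p^3,\dots,\lambda_p^{2t-1})^T$. A *position* is a pair $(j,\rho)$ with $j\in\mathbb Z_P$ and $1\le\rho\le M/P$.

**[Step 1]** Node $p$ computes $y_p(j)=B_p(j-d_p)x_j$ for every $j$. Denote its possibly wrong report by $\tilde y_p(j)$.

**[Step 2]** Form the tentative result and the syndromes,
$$\tilde s_i=\sum_{p<P}\tilde y_p(i+p),\qquad \sigma(j,\rho)=\sum_p\tilde y_p(j)_\rho\,\phi_p .$$
Start with an empty set $F$ of exposed nodes.

**[Step 3]** While some $\sigma(j,\rho)$ lies outside $\operatorname{span}\{\phi_p:p\in F\}$, *audit* the first such position:

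- Each node $p$ computes and sends the $P$ scalars $c_p(i)=(B_p(i)x_j)_\rho$, $i\in\mathbb Z_P$.
- This scalar array is decoded using both (1) and (2), as in Lemma 1 below.
- Every node whose report $\tilde y_p(j)_\rho$ differs from the decoded value of $c_p(j-d_p)$ joins $F$.

If decoding fails, $F$ does not grow, or $|F|$ exceeds $t$, return to the checkpoint.

**[Step 4]** At every position, write $\sigma(j,\rho)=\sum_{p\in F}\epsilon_p(j)_\rho\,\phi_p$. Output the vector $s$ with pieces
$$s_i=\tilde s_i-\sum_{p\in F,\,p<P}\epsilon_p(i+p).$$

**3) Backpropagation stage.** Rows and columns exchange roles. Node $p$ computes $y_p(i)=B_p(i)^T\delta_i$, and the $j$-th piece of $W^T\delta$ is $\sum_{p<P}y_p(j-p)$. Syndromes use $\phi_p=(1,\lambda_p^2,\dots,\lambda_p^{2t-2})^T$. An audit of $(i,\rho)$ decodes the array $c_p(i')=(B_p(i')^T\delta_i)_\rho$ and compares $c_p(i)$ with the reports.

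**4) Update stage.** Base nodes add $\eta\,\delta_ix_{i+p}^T$ to $B_p(i)$. Redundant nodes perform
$$B_q(i)\leftarrow B_q(i)+\eta\,\delta_i\Big(\sum_{p<P}a_{qp}x_{i+p}\Big)^T+\eta\Big(\sum_{p<P}b_{qp}\delta_{i-p}\Big)x_i^T.\tag{4}$$
By (3), this produces the encoding of the updated matrix. Each node reads only its own blocks, so errors do not spread.

**5) Regeneration.** Fixing one entry within the blocks gives a scalar codeword. Decoding these codewords one after another restores the blocks of the nodes in $F$. A node that suffers a new error during this process counts as erroneous afterwards.

**6) Final test (Error Model 2 only).** Before training, draw independent standard Gaussian *keys* $u\in\mathbb R^M$ and $v\in\mathbb R^N$, and compute the *tags* $W^Tu$ and $Wv$. At each update, add $\eta(\delta^Tu)x$ and $\eta(x^Tv)\delta$ to them, respectively. These are light operations. Accept $s$ only if $u^Ts=(W^Tu)^Tx$, and test step O2 likewise with $v$. On failure, return to the checkpoint, which also holds the tags.

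### C. Description of TagNet

**1) Pre-processing.** Split $W$ into an $m\times n$ grid with $mn=P$, indexed from zero. Each node $p$ has one block $B_p$ and uses two vectors $x^{(p)},\delta^{(p)}$. For base node $(i,j)$ these are $W_{i,j}$, $x_j$ and $\delta_i$. For redundant node $k\in\{1,\dots,t\}$ they are
$$B_k=\sum_{i,j}k^{\,i+mj}W_{i,j},\qquad x^{(k)}=\sum_jk^{mj}x_j,\qquad\delta^{(k)}=\sum_ik^{i}\delta_i .$$
Draw Gaussian keys $u\in\mathbb R^{M/m}$ and $v\in\mathbb R^{N/n}$, and keep the tags $B_p^Tu$ and $B_pv$ for every $p$. A claimed value $y$ of $B_pz$ *passes* if $u^Ty=(B_p^Tu)^Tz$.

**2) Feedforward and backpropagation stages.** Every node computes $B_px^{(p)}$, and each result is tested. Let $J$ be the set of grid columns containing a base node that failed.

For each $j\in J$, every node also computes $B_px_j$, and these results are tested too. The missing products $W_{i,j}x_j$ are recovered from any $P$ that pass. If fewer pass, return to the checkpoint. Summing along grid rows gives $Wx$. Backpropagation is symmetric and uses $v$.

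**3) Update and regeneration.** Node $p$ adds $\eta\,\delta^{(p)}(x^{(p)})^T$ to $B_p$. This preserves the encoding because $k^{i+mj}=k^ik^{mj}$. Tags are updated as in DiagNet. A node that failed a test is rebuilt from the blocks of $P$ nodes that passed.

### D. Decentralized Implementation

In DiagNet, every node holds $x$, $\delta$, the keys and the tags. One All-Reduce delivers $\tilde s$ and the syndromes to all nodes, and each runs the decoder and the activation itself. In an audit, a node shares its $P$ scalars and its earlier report at the audited position. In TagNet, each node keeps the keys and its own tags, tests its own results, and announces the outcome. Linear combinations are formed by Reduce operations.

Under Error Model 1, these light operations are error-free. Under Error Model 2, a node executes each light operation twice from retained inputs, and a verification step compares the first entries of the two results. If they differ, both executions are repeated.

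## V. Discussion and Conclusions

Protecting the forward product, the backward product and the update takes no more nodes than protecting the stored matrix alone. The minimum redundancy is $2t$ against worst-case errors and $t$ against random ones.

Our guarantees assume exact arithmetic. We have not studied the conditioning of these codes or run experiments. TagNet does not resist an adversary who reads the keys. Both strategies use extra rounds once an error occurs, and we do not know whether $P+2t$ nodes suffice in a single round with $O(MN/P)$ work per node.

## Appendix A: Error Detection and Correction

Theorem 1 rests on two lemmas, which we prove after using them.

**Lemma 1.** *A scalar array satisfying (1) and (2) can be recovered in $O(\hat P^4)$ operations after the entries of any $t$ nodes have been changed arbitrarily.*

**Lemma 2.** *Suppose light operations are exact and errors are oblivious. With probability 1, throughout training, a tag test passes if and only if the tested product is correct.*

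**Proof of Theorem 1.** *Light operations.* Under Error Model 2, if either execution of a light operation suffers an error, the two first entries differ with probability 1. There are countably many operations, so almost surely every accepted light result is exact. Each repetition is caused by an error, so the repetitions end. We may therefore treat light operations as exact in both models. The remaining errors of Model 2 are oblivious.

*Part (i).* Consider step O1. Let $T$ be the set of erroneous nodes, with $|T|\le t$. Let $B_p(i)$ and $y_p(j)$ denote error-free values, and put $e_p(j)=\tilde y_p(j)-y_p(j)$. Multiplying (2) by $x_j$ shows that error-free reports have zero syndrome. Hence
$$\sigma(j,\rho)=\sum_{p\in T}e_p(j)_\rho\,\phi_p .\tag{5}$$
The numbers $\lambda_p^2$ are distinct and nonzero, so any $t$ of the $\phi_p$ are linearly independent.

Now consider an audit of $(j,\rho)$. The same linear functional $B\mapsto(Bx_j)_\rho$ is applied to every block, so the error-free answers satisfy both (1) and (2). Only nodes in $T$ can answer wrongly. By Lemma 1, the decoder finds the error-free array, and with it every $c_p(j-d_p)=y_p(j)_\rho$.

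The audit therefore exposes exactly the nodes with $e_p(j)_\rho\ne0$. All of them lie in $T$. At least one is new, since otherwise (5) would put $\sigma(j,\rho)$ in $\operatorname{span}\{\phi_p:p\in F\}$. Thus $F\subseteq T$ throughout, and Step 3 ends after at most $t$ audits without a return to the checkpoint.

Compare the expansion in Step 4 with (5). Independence of $\{\phi_p:p\in T\}$ gives $\epsilon_p=e_p$ for $p\in F$ and $e_p=0$ otherwise. Therefore
$$s_i=\sum_{p<P}y_p(i+p)=\sum_{p<P}W_{i,i+p}\,x_{i+p},$$
which says $s=Wx$. The same argument applies to O2, with (1) giving the analogue of (5). Equation (4) maintains the encoding, so the conclusion holds in every iteration.

The final test always passes a correct result. By Lemma 2 it almost surely rejects every wrong one, whatever the size of $T$.

*Part (ii).* By Descartes' rule of signs, a nonzero real polynomial with $r$ terms has at most $r-1$ positive roots. So every square submatrix of $[k^e]_{1\le k\le t,\,0\le e<P}$ is invertible. Consequently each $W_{i,j}$ is a known scalar linear combination of any $P$ of the $P+t$ blocks. The same combination expresses $W_{i,j}x_j$ through the products $B_px_j$.

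By Lemma 2, almost surely every product that passes is correct, so no wrong result is accepted. If at most $t$ nodes are erroneous, then at least $P$ products pass for each $j\in J$, and the step completes. Step O2 is symmetric. ∎

To prove Lemma 1, define for $\gamma\in\mathbb C$
$$\pi_{2k}(\gamma)=|\gamma|^{2k},\qquad\pi_{2k+1}(\gamma)=|\gamma|^{2k}\gamma .$$

**Lemma 3.** *If $\gamma_1,\dots,\gamma_r$ are nonzero and have distinct absolute values, then the matrix $[\pi_h(\gamma_p)]_{0\le h<r,\,1\le p\le r}$ is invertible.*

**Proof.** Suppose $\sum_{h<r}\mu_h\pi_h(\gamma)$ vanishes at every $\gamma_p$. Write this sum as $f(|\gamma|^2)+\gamma\,g(|\gamma|^2)$, where $f,g$ are complex polynomials with $2\deg f\le r-1$ and $2\deg g+1\le r-1$. For real $z$,
$$Q(z)=|f(z)|^2-z\,|g(z)|^2$$
is a real polynomial of degree at most $r-1$. It vanishes at the $r$ points $|\gamma_p|^2$, so $Q\equiv0$. For $z<0$, both $|f(z)|^2$ and $-z|g(z)|^2$ are nonnegative, so both vanish. Hence $f=g=0$ and all $\mu_h=0$. ∎

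**Proof of Lemma 1.** Let the received array be $c+e$. Fix $\omega\in\mathbb C$ with $\omega^P=1$, and put
$$\hat c_p=\sum_i\omega^ic_p(i),\qquad \hat e_p=\sum_i\omega^ie_p(i),\qquad\gamma_p=\lambda_p\omega^{d_p}.$$
The $\gamma_p$ have distinct absolute values. Multiply (1) by $\omega^i$ and sum over $i$, and multiply (2) by $\omega^j$ and sum over $j$. This gives $\sum_p\pi_h(\gamma_p)\hat c_p=0$ for all $0\le h<2t$. From the received array we can therefore compute
$$S_h=\sum_{p\in U}\pi_h(\gamma_p)\,\hat e_p\qquad(0\le h<2t),$$
where $U=\{p:\hat e_p\ne0\}$ has at most $t$ elements.

Write $z^{[h]}$ for $z$ when $h$ is even and for $\bar z$ when $h$ is odd. Checking the parities of $h$ and $k$ shows that
$$\pi_{h+k}(\gamma)=\pi_h(\gamma)\,\pi_k(\gamma)^{[h]}.\tag{6}$$
The decoder finds a nonzero solution $(\mu_0,\dots,\mu_t)$ of
$$\sum_{k=0}^t\mu_k\,S_{h+k}^{[h]}=0\qquad(0\le h<t).$$
One exists because these are $t$ homogeneous linear equations in $t+1$ unknowns. Put $\Lambda_p=\sum_k\mu_k\pi_k(\gamma_p)$ and $Z=\{p:\Lambda_p=0\}$. Lemma 3 with $r=t+1$ gives $|Z|\le t$.

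We claim that $U\subseteq Z$. For $p\in U\setminus Z$, let $\gamma_p'=\gamma_p\overline{\Lambda_p}/\Lambda_p$, so that $|\gamma_p'|=\lambda_p$. Conjugating the equations with odd $h$ and using (6), we obtain, for $0\le h<t$,
$$0=\sum_k\mu_k^{[h]}S_{h+k}=\sum_{p\in U}\pi_h(\gamma_p)\,\Lambda_p^{[h]}\,\hat e_p=\sum_{p\in U\setminus Z}\pi_h(\gamma_p')\,\Lambda_p\hat e_p .$$
If $U\setminus Z$ were nonempty, Lemma 3 with $r=|U\setminus Z|\le t$ would force the nonzero numbers $\Lambda_p\hat e_p$ to vanish. This proves the claim.

The decoder now solves $S_h=\sum_{p\in Z}\pi_h(\gamma_p)\hat e_p$ for $0\le h<|Z|$. The solution is unique by Lemma 3. Doing this for all $P$ values of $\omega$ and inverting the Fourier transform recovers $e$. Each $\omega$ takes $O(\hat P^2+t^3)$ operations, so the total is $O(\hat P^4)$. ∎

**Proof of Lemma 2.** Tags are updated exactly, so each tag equals $B^Tu$ or $Bv$ for the error-free value $B$ of its matrix. A claim $y$ for $Bz$ therefore passes exactly when $u^T(y-Bz)=0$, and similarly for $v$.

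Consider an ideal run, with the same source of errors, in which each test is replaced by the true answer to whether the claim is correct. Let $w_1,w_2,\dots$ be the differences between claimed and correct products in this run. Since errors are oblivious, this sequence is independent of the keys.

A Gaussian vector is orthogonal to a fixed nonzero vector with probability 0. So almost surely no nonzero $w_k$ is orthogonal to its key. On this event, induction over the tests shows that the real run coincides with the ideal run. ∎

## Appendix B: Lower Bounds on the Number of Nodes

We use the following fact: *a continuously differentiable map $G:\mathbb R^a\to\mathbb R^b$ with $b<a$ is not injective on any set of full Lebesgue measure.*

Indeed, near a point where its derivative has maximal rank $r\le b$, the constant rank theorem gives coordinates in which $G$ depends only on the first $r$ variables. By Fubini's theorem, a set of full measure contains two points of this neighbourhood that agree in those variables.

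**Proof of Theorem 2.** (i) Fix the seed and suppose $\hat P<P+2t$. Choose disjoint sets $T_1,T_2$, each of at most $t$ nodes, leaving at most $P-1$ others. Let $G(W)$ list the blocks of those other nodes and all auxiliary storage. It has fewer than $MN$ coordinates, so $G(W)=G(W')$ for some $W\ne W'$.

Consider the state with this common content, in which $T_1$ holds its encoding of $W$ and $T_2$ holds its encoding of $W'$. It arises from $W$ by corrupting $T_2$, and from $W'$ by corrupting $T_1$. For an input with $Wx\ne W'x$, the strategy fails in one of the two cases.

(ii) Suppose $\hat P<P+t$. Choose a set $T$ of at most $t$ nodes leaving at most $P-1$ others, and define $G$ as before. Add independent standard Gaussian noise to all block entries at $T$.

The strategy is measurable, so Fubini's theorem gives a seed and a set $\mathcal W$ of full measure with the following property. For every $W\in\mathcal W$ and Lebesgue-almost every content of the blocks at $T$, the strategy returns $Wx$ for each standard basis vector $x$.

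Choose distinct $W,W'\in\mathcal W$ with $G(W)=G(W')$. Some content of the blocks at $T$ is good for both. The two states are then identical, so $Wx=W'x$ for every basis vector $x$, a contradiction. ∎

## Appendix C: Computational and Communication Complexity

**Proof of Theorem 3.** (i) Steps O1 and O2 each use one multiplication and at most one addition per stored entry. So does O3 at a base node, while (4) uses two of each.

The sums in (4), taken over all $i$, are cyclic convolutions of length $P$. There are $(M+N)/P$ of them per redundant node, and the fast Fourier transform computes each in $O(P\log 2P)$ operations. The tentative result and the syndromes need one All-Reduce of length $(t+1)M$ in O1 and one of length $(t+1)N$ in O2. All other light work is $O(t(M+N))$. Executing light operations twice changes only constants and adds no communication.

(ii) In a feedforward audit a node computes $P$ inner products of length $N/P$, and sends them with one earlier report. Scanning the $M$ positions takes $O(t^2M+t^3)$ operations, as does Step 4. Decoding takes $O(\hat P^4)$ by Lemma 1. Backpropagation exchanges $M$ and $N$.

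(iii) Each node performs two products and one rank-one update on its block. Tests and tag updates take $O((M+N)/\sqrt P)$ operations.

In the feedforward stage, grid row $i$ reduces its results to node $(i,i)$, which applies the activation and broadcasts along column $i$. This is two collectives of length $M/\sqrt P$, run in parallel over $i$. Redundant node $k$ obtains $x^{(k)}$ by a Reduce of length $N/\sqrt P$ from row $k-1$. These also run in parallel, because $t\le\sqrt P$. An All-Reduce of one number confirms that all tests passed. Backpropagation exchanges $M$ and $N$, and adding the two stages gives the bound. ∎

The last proof uses a greedy dimension count, in the spirit of bounds for locally repairable codes [20].

**Proof of Theorem 4.** We have $\hat P>t$, since otherwise all nodes could answer according to a different matrix.

Fix a set $T$ of $t$ nodes. If a response vector $e$ is supported on $T$ and $He=0$, then $De=0$, because $e$ could be received when $W=0$. Hence there is a linear map $K_T$ such that $D_T=D-K_TH$ ignores the responses of $T$. On error-free responses, $D_T$ still returns $Wx$.

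Set aside $t-1$ nodes and number the rest $1,\dots,\nu$. Let $V_p=\mathbb R^{MN/P}$ be the storage space of node $p$, let $V=\bigoplus_{p\le\nu}V_p$, and let $E(W)=(E_p(W))_{p\le\nu}$.

For $q\le\nu$, take $T$ to consist of $q$ and the nodes set aside. For $c\in V$, define the $M\times N$ matrix $\Phi_q(c)$ by letting $\Phi_q(c)x$ be the value of $D_T$ on the responses computed from storage $c$ and input $x$. Each $\Phi_q$ is linear, and:

- (a) $\Phi_q(E(W))=W$ for all $W$;
- (b) $\Phi_q$ vanishes on $V_q$;
- (c) $\Phi_q(c)x=0$ whenever $c\in V_p$ and $A_px=0$.

Let $\Psi(c)$ be the vertical stack of the matrices $\Phi_1(c)-\Phi_q(c)$, $q\le\nu$. By (a), $E$ is injective and $\Psi\circ E=0$. Therefore
$$\dim\Psi(V)\le(\nu-P)\,MN/P.\tag{7}$$

For a subspace $X\subseteq\mathbb R^N$, write $|_X$ for the restriction of matrices to $X$. By (a), the spaces $\Phi_1(V_p)|_X$ together span all linear maps $X\to\mathbb R^M$. One of them thus has dimension at least $M\dim X/\nu$. By (b), the $p$-th block of $\Psi$ equals $\Phi_1$ on $V_p$. So some $p$ satisfies
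$$\dim\big(\Psi(V_p)|_X\big)\ge M\dim X/\nu.\tag{8}$$

Start from $X_0=\mathbb R^N$. Given $X_r$, choose $p_r$ satisfying (8) for $X_r$, and put $X_{r+1}=X_r\cap\ker A_{p_r}$. Then $\dim X_r\ge N-rC$.

By (c), every matrix in $\Psi(V_{p_0})+\dots+\Psi(V_{p_{r-1}})$ vanishes on $X_r$. Adding $\Psi(V_{p_r})$ therefore raises the dimension of this sum by at least $M(N-rC)/\nu$. Consequently
$$\dim\Psi(V)\ge\frac M\nu\sum_{r\ge0}\max\{N-rC,0\}\ge\frac{MN^2}{2C\nu}.$$
Combining this with (7) gives $2C\nu(\nu-P)\ge PN$.

If $\hat P=P+2t$ and $t<P$, then $\nu-P=t+1$ and $\nu\le2P$, so $C\ge N/(4t+4)$. If $C=N/\sqrt P$, then either $\nu>2P$ or $4P(\nu-P)\ge P^{3/2}$. In both cases $\nu-P\ge\sqrt P/4$. ∎
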